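\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\hJ}{\hat J_{\mathrm{DSF}}}
\newcommand{\hH}{\hat{\mathcal H}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{Unbiased Gradient Estimate with Lifetime-Independent Variance\\ for Meta Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based meta reinforcement learning (meta-RL) differentiates through the $K$ policy gradient updates that make up an agent's lifetime. At a fixed inner step size $\eta$, existing guarantees deteriorate exponentially in $K$, and practical methods accept bias by truncating or smoothing the inner loop. We remove this deterioration for log-linear policies (including tabular softmax) and for Fisher non-degenerate policies, provided the returns that weight the update are sufficiently positive or carry Gaussian noise. The value function may have any number of saddle points. With $N$ trajectories per update and $D$ parameters, we prove: (1) the meta-RL objective has gradient $\OO(\sqrt{N/\eta})$ and Hessian $\OO(N/\eta)$ for all $K$, and both orders are sharp; (2) a damped score function (DSF) estimate, computed from one lifetime, is unbiased and has variance $\OO(DN/\eta)$ for all $K$; (3) an $\epsilon$-stationary point can be found from $\OO(D(N/\eta)^{3/2}\epsilon^{-3})$ lifetimes, however long they are; (4) on a three-armed bandit, the biased estimate that is preferred for $K=1$ has mean squared error exponential in $K$. On the same bandit, at $K\asymp\eta^{-1}\log(N/\eta)$, DSF is minimax optimal up to a logarithm among all estimates, biased or not.
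\end{abstract}

\section{Introduction}

Gradient-based meta-RL trains a learning procedure by differentiating its outcome. The trained object may be an initial policy \cite{finn} or a part of the update rule \cite{oh}. In both cases an inner loop performs $K$ stochastic policy gradient (PG) updates on a sampled task, and an outer loop needs the gradient of the resulting return.

Tang \cite{tang} studied this gradient for $K=1$. With $N$ inner trajectories, the standard unbiased estimate can have variance $\Theta(N)$. A biased alternative, the linearized score function (LSF) estimate, avoids this growth, and many implementations turn out to compute a version of it. This suggests that bias is the price of a usable meta-gradient.

\paragraph{Motivation.} Agents usually need many updates to learn, and the case for bias looks strongest when $K$ is large. Near a saddle point, exact gradient ascent amplifies perturbations by $e^{\Omega(\eta K)}$. Accordingly, multi-step analyses either have constants exponential in $K$ \cite{fallah} or require $\eta=\OO(1/K)$ \cite{ji}, which keeps the total amount of learning bounded. Practitioners truncate the inner loop or smooth the objective \cite{metz,vuorio}. We ask whether the exact meta-gradient of an arbitrarily long learning process can be estimated with bounded variance.

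\paragraph{Our focus.} We study the objective in which every inner update uses $N$ sampled trajectories, as it does at test time. Sampling is what makes a positive answer possible. For the policies we consider, the Fisher information bounds the curvature of the value function, and it also measures how much a perturbation changes the law of the data. So every direction that can be amplified is visible in the data. We move the perturbation gradually from the parameters into the likelihood, and a telescoping inequality shows that the total cost of doing so does not depend on $K$.

\paragraph{Summary of this work.}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \textbf{The biased estimate fails on long inner loops.} The $K$-step LSF estimate has mean squared error $\Omega((\eta/N)e^{c\eta K})$ on a three-armed bandit (Sec~\ref{sec:mc}).
\item \textbf{An unbiased estimate with damping.} We derive a one-parameter family of unbiased estimates that contains the standard one. Each costs one backward pass (Sec~\ref{sec:dsf}).
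\item \textbf{Guarantees that do not depend on $K$.} Our main result, Theorem~\ref{thm:main}, bounds the smoothness of the objective and the variance of the estimate uniformly in $K$, at constant $\eta$. Meta-training then needs a number of trajectories that is linear in $K$ (Sec~\ref{sec:conv}).
\item \textbf{Sharpness.} The order $N/\eta$ cannot be improved by more than a logarithm, even with bias. Dropping either structural hypothesis brings back exponential growth (Sec~\ref{sec:sharp}).
\end{itemize}
All proofs are in Appendix~\ref{app:proof}.

\section{Background}

\subsection{Task-based Reinforcement Learning}

A task $g\sim p_{\mathcal G}$ is a Markov decision process with horizon $H$. A policy $\pi_\theta$, $\theta\in\mathbb R^D$, generates a trajectory $\tau\sim p_\theta$ with return $R(\tau)\in[-1,1]$. Its value is $V_g(\theta)=\E R(\tau)$. We usually omit $g$. Write
\[
\ell_t=\log\pi_\theta(a_t|s_t),\qquad \ell=\sum_{t=0}^{H-1}\ell_t,\qquad u=\nabla\ell,\qquad \Fi(\theta)=\E[uu^T].
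\]
The first three are functions of $(\theta;\tau)$, and $\Fi$ is the Fisher information. Throughout, the support of the policy does not depend on $\theta$, and $\ell_t$ is $C^3$ in $\theta$. We also assume the usual identities $\E[\nabla\ell_t|s_t]=0$ and $\E[\nabla^2\ell_t+\nabla\ell_t\nabla\ell_t^T|s_t]=0$. They give
\[
\E u=0,\qquad \Fi=\sum_t\E[\nabla\ell_t\nabla\ell_t^T]=-\E\nabla^2\ell .
\]

\subsection{Meta Reinforcement Learning}

The inner loop starts at $\theta_0=\theta$. At step $k=0,\dots,K-1$ it draws $N$ independent trajectories $\tau_{ki}\sim p_{\theta_k}$ and sets
\begin{equation}\label{eq:inner}
\theta_{k+1}=\theta_k+\frac\eta N\sum_{i=1}^N\sum_{t=0}^{H-1}(A_{kit}+\sigma\xi_{ki})\,\nabla\ell_t(\theta_k;\tau_{ki}).
\end{equation}
The \emph{weights} $A_{kit}\in[-1,1]$ are arbitrary measurable functions of the task and of the trajectories in batches $0,\dots,k$. After scaling, this includes returns, rewards-to-go, batch baselines and bounded critics fitted to past trajectories. The $\xi_{ki}$ are independent standard Gaussians and $\sigma\ge0$. They model noise in the observed returns, or noise added by the learner. The objective is
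\[
F(\theta)=F_{N,K}(\theta)=\E\,V_g(\theta_K)=\E\,R(\tau_*),\qquad \tau_*\sim p_{\theta_K}.
\]
A \emph{lifetime} consists of a task, one run of \eqref{eq:inner} and the final trajectory $\tau_*$. It uses $NK+1$ trajectories. The choice $A_{kit}=R(\tau_{ki})$, $\sigma=0$ is \emph{plain PG}. For plain PG, $F_{N,1}$ is the objective of \cite{tang}.

\subsection{Linearized Score Function Gradient Estimate}

Let $u_{ki}=u(\theta_k;\tau_{ki})$. For plain PG, applying the LSF construction to every inner update gives
\[
\hat J_{\mathrm{LSF}}=(I+\eta\hat H_0)\cdots(I+\eta\hat H_{K-1})\,\hat\nabla V(\theta_K),\qquad
\hat H_k=\frac1N\sum_iR(\tau_{ki})\big(u_{ki}u_{ki}^T+\nabla^2\ell(\theta_k;\tau_{ki})\big).
\]
Here $\hat\nabla V(\theta_K)$ is any estimate of $\nabla V(\theta_K)$ that is unbiased given the inner loop. It may be exact.

\section{Meta-RL as a Monte-Carlo Objective over Lifetimes}\label{sec:mc}

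\subsection{A Toy Example}

There is one task and one decision $a\in\{-1,0,1\}$, with $\pi_\theta(a)\propto e^{a\theta}$. The action leads at random to a terminal state with return $1$ or $1/2$, where
\[
\Pr(R=1\mid a)=\tfrac14+\tfrac12a^2+2\delta a,\qquad |\delta|\le\tfrac1{16}.
\]
The inner loop is plain PG. When $\delta=0$, the value function has a strict minimum at $0$, and $F'(0)=0$ by symmetry.

\begin{proposition}\label{prop:lsf}
There are absolute constants $c,C,\eta_0>0$ such that, in the toy example with $\delta=0$ and $\theta=0$, for all $N\ge1$, $\eta\le\eta_0$ and $K\ge C/\eta$,
\[
\E\big(\hat J_{\mathrm{LSF}}-F'(0)\big)^2\ \ge\ c\,\frac\eta N\,e^{c\eta K}.
\]
\end{proposition}

The reason is that a lifetime that stays near $0$ produces a very large product of Jacobians. Such lifetimes are rare, but not rare enough to offset the square of this product.

\subsection{The Likelihood of a Lifetime}\label{sec:record}

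A score function estimate differentiates with the random outcome held fixed. We are free to choose how this outcome is recorded, and the choice affects the variance.

Fix a \emph{damping} parameter $\lambda\ge0$, with $\lambda=0$ if $\sigma=0$. Put $\beta=\lambda/\sigma$, or $\beta=0$ if $\lambda=0$. In place of $\xi_{ki}$, record
\[
z_{ki}=\sigma\xi_{ki}+\lambda\,\ell(\theta_k;\tau_{ki}).
\]
Given $\theta_k=\vartheta$, the pair $(\tau_{ki},z_{ki})$ has density
\[
q_\vartheta(\tau,z)=p_\vartheta(\tau)\,\frac{1}{\sqrt{2\pi}\sigma}\exp\Big(-\frac{(z-\lambda\ell(\vartheta;\tau))^2}{2\sigma^2}\Big).
\]
If $\sigma=0$, then $z=0$ and $q_\vartheta=p_\vartheta$. In these variables, \eqref{eq:inner} reads
\begin{equation}\label{eq:replay}
\theta_{k+1}=\theta_k+\frac\eta N\sum_i\nabla S_{ki}(\theta_k),\qquad
S_{ki}(\vartheta)=\Big(\sum_tA_{kit}\ell_t+z_{ki}\ell-\frac\lambda2\ell^2\Big)(\vartheta;\tau_{ki}).
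\end{equation}
Let $\omega=(g,(\tau_{ki},z_{ki})_{k,i},\tau_*)$ be the record of a lifetime. For fixed $\omega$, \eqref{eq:replay} makes each $\theta_k$ a $C^2$ function of $\theta$. With respect to a measure that does not depend on $\theta$, the record has density $Q_\theta=e^{\LL(\theta)}$, where
\begin{equation}\label{eq:loglik}
\LL(\theta)=\sum_{k<K}\sum_i\log q_{\theta_k}(\tau_{ki},z_{ki})+\log p_{\theta_K}(\tau_*).
\end{equation}
Thus $F(\theta)=\E_{\omega\sim Q_\theta}R(\tau_*)$ is an ordinary Monte-Carlo objective. Neither the inner loop nor $F$ depends on $\lambda$.

\section{Damped Score Function Gradient Estimate}\label{sec:dsf}

We define the DSF estimate and the corresponding Hessian estimate by
\[
\hJ=R(\tau_*)\nabla\LL(\theta),\qquad \hH=R(\tau_*)\big(\nabla\LL\,\nabla\LL^T+\nabla^2\LL\big)(\theta).
\]

\paragraph{Derivation of the estimate.} With $\sigma\xi=z-\lambda\ell$, differentiation gives
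\begin{equation}\label{eq:logq}
\nabla\log q=(1+\beta\xi)u,\qquad \nabla^2\log q=(1+\beta\xi)\nabla^2\ell-\beta^2uu^T .
\end{equation}
The Jacobian of step $k$ of \eqref{eq:replay} is $I+\eta M_k$, where
\begin{equation}\label{eq:M}
M_k=\frac1N\sum_i\nabla^2S_{ki}(\theta_k)=\frac1N\sum_i\Big(\sum_t(A_{kit}+\sigma\xi_{ki})\nabla^2\ell_t(\theta_k;\tau_{ki})-\lambda u_{ki}u_{ki}^T\Big).
\end{equation}
By the chain rule, $\hJ=R(\tau_*)\psi_0$ with
\begin{equation}\label{eq:back}
\psi_K=u(\theta_K;\tau_*),\qquad \psi_k=(I+\eta M_k)\psi_{k+1}+\sum_i(1+\beta\xi_{ki})u_{ki}.
\end{equation}
This takes one Hessian-vector product per trajectory. For $\lambda>0$ it requires the values $\xi_{ki}$. These are available when the learner adds the noise, or when the training simulator reports noise-free returns.

\paragraph{Connections to existing estimates.} For $\lambda=0$, \eqref{eq:back} is the unbiased estimate of Al-Shedivat et al.\ \cite{alshedivat}, called SF in \cite{tang}. In that case only our analysis is new. LSF removes the sum of scores from \eqref{eq:back} and adds $Ruu^T$ to $M_k$. For positive returns, this addition is expansive. DSF goes in the opposite direction: it subtracts $\lambda uu^T$ and compensates exactly in the sum of scores.

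\paragraph{Why the variance stays bounded.} Let $x_k$ be the derivative of $\theta_k$ along a unit direction. Batch $k$ contributes about $N\,\E[x_k^T\Fi(\theta_k)x_k]$ to the variance. Under our assumptions, the same batch lowers $\E\nm{x_k}^2$ by at least a constant times $\eta\,\E[x_k^T\Fi(\theta_k)x_k]$. The decrements sum to at most $1$, so the total variance is $\OO(N/\eta)$. No contraction rate is needed, because a direction that is not damped contributes no variance. This matters for softmax policies, whose Fisher information vanishes as they become deterministic.

\section{Discussion on prior work}

\paragraph{One inner step.} Unbiased estimates for the sampled objective go back to \cite{alshedivat}, and Fallah et al.\ \cite{fallah} proved convergence with them. Tang \cite{tang} identified estimates of the DiCE type \cite{dice} with LSF and bounded their bias by $\OO(1/\sqrt N)$. Our results are consistent with this. For $K=1$ and large $N$, the variance bound for LSF is better than ours.

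\paragraph{Many inner steps.} The multi-step bounds of \cite{fallah} control each Jacobian factor separately and grow exponentially in $K$. Ji et al.\ \cite{ji} avoid this growth by taking $\eta=\OO(1/K)$. The bias bounds of \cite{feng} also have $K$ in the exponent. These works do not assume our Fisher domination condition, and Proposition~\ref{prop:need} shows that smoothness of the policy alone is not enough. Bounds uniform in $K$ are known when the inner map is a contraction \cite{grazzi}, which excludes saddle points and multiple optima. We know of no earlier bound that is even polynomial in $K$ at constant $\eta$ for the policy classes treated here.

\paragraph{Truncation and smoothing.} Truncated backpropagation is biased, and evolution strategies optimize a smoothed objective \cite{metz}. Vuorio et al.\ \cite{vuorio} compare both empirically with the unbiased estimate, and observe that the variance of the latter grows with the batch size and the horizon. Theorem~\ref{thm:main} gives conditions under which the growth with the horizon stops.

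\paragraph{Origins of the technique.} Trading a path perturbation for a change of measure is the idea behind the Bismut--Elworthy--Li formula \cite{el}. Hairer and Mattingly \cite{hm} used it to obtain gradient bounds uniform in time under degenerate noise. The closest estimates to ours are the spring coupling of Fang and Giles \cite{fg} and Ni's path-kernel method \cite{ni}, which damp the tangent of a diffusion with non-degenerate noise. PG noise can be discrete, has low rank in each step, and degenerates during learning. Our contribution is to damp along the sampled scores and to balance damping against variance in the Fisher metric. The telescoping step resembles the energy argument for the LMS filter \cite{hsk}, and the non-expansiveness of convex gradient steps is familiar from stability theory \cite{hrs}.

\section{Convergence Analysis with Damped Score Function Gradient Estimate}\label{sec:conv}

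\subsection{Full Algorithm and Key Assumptions}

The outer loop is the Hessian-aided method of Shen et al.\ \cite{shen}, with lifetimes in place of trajectories. Products $\hH v$ are obtained by automatic differentiation of \eqref{eq:loglik}.

\paragraph{Algorithm 1.} The inputs are $\theta^0$, a batch size $B$, a step length $\alpha$ and an iteration count $T$. Every estimate uses a new lifetime. For $j=0,\dots,T-1$:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item If $B$ divides $j$, let $G_j$ be the average of $B$ copies of $\hJ$ at $\theta^j$.
\item Otherwise let $G_j=G_{j-1}+\hH\,(\theta^j-\theta^{j-1})$, with $\hH$ sampled at a uniformly random point of the segment from $\theta^{j-1}$ to $\theta^j$.
\item Set $\theta^{j+1}=\theta^j+\alpha G_j/\nm{G_j}$, where $0/0=0$.
\end{enumerate}
Return a uniformly random element $\hat\theta$ of $\theta^0,\dots,\theta^{T-1}$.

Our first assumption says that the log-policy has curvature only in directions that the Fisher information detects. Write $\nm x_\Gamma^2=x^T\Gamma x$.

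\begin{assumption}[Fisher-dominated curvature]\label{as:fisher}
There are constants $L>0$ and $\kappa\ge1$, and measurable functions $\Gamma,\gamma$ of $(g,\theta,\tau)$ with $0\preceq\Gamma\preceq\gamma I$, such that for all $x,y,v\in\mathbb R^D$,
\begin{equation}\label{eq:dom}
|u^Tx|\le\nm x_\Gamma,\qquad \sum_t|\nabla^2\ell_t[x,y]|\le\nm x_\Gamma\nm y_\Gamma,\qquad \sum_t|\nabla^3\ell_t[v,x,y]|\le\sqrt\gamma\,\nm v\nm x_\Gamma\nm y_\Gamma .
\end{equation}
Moreover, for every $g$ and $\theta$, with $\tau\sim p_\theta$ and $\bar\Gamma=\E\Gamma$,
\begin{equation}\label{eq:mom}
\E\gamma\le L,\qquad \E[\gamma^3\Gamma]\preceq L^3\bar\Gamma,\qquad \bar\Gamma\preceq\kappa\,\Fi(\theta).
\end{equation}
\end{assumption}

The first two conditions in \eqref{eq:mom} are automatic when $\gamma=L$. They are there to allow unbounded scores. The assumption covers two standard policy classes.

\begin{lemma}\label{lem:classes}
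Assumption~\ref{as:fisher} holds in the following cases.
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item \emph{Log-linear policies.} Let $\pi_\theta(a|s)\propto\exp(\theta^T\phi(s,a))$, where the features at each state have diameter at most $G$. Then $\kappa=2$ and $L=2H^2G^2$. For tabular softmax, $G=\sqrt2$.
\item \emph{Fisher non-degenerate policies} (see, e.g., \cite{fat}). Let $\Fi\succeq\mu I$ and $\E\gamma^4\le L^3$ for all $g,\theta$, where
\[
\gamma=\max\Big\{1,\ \nm u^2,\ \sum_t\nm{\nabla^2\ell_t},\ \Big(\sum_t\nm{\nabla^3\ell_t}\Big)^{2/3}\Big\}.
\]
Then $\kappa=L/\mu$. The moment condition holds for Gaussian policies with fixed covariance whose mean has bounded derivatives of orders one to three.
\end{enumerate}
\end{lemma}

\begin{assumption}[Source of damping]\label{as:damp}
One of the following holds, and $\lambda,\rho$ are set accordingly.
\begin{itemize}[topsep=0pt,itemsep=0pt]
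\item[(P)] Each $\ell_t$ is concave in $\theta$, and all weights are at least $a_0>0$. Set $\lambda=0$, $\rho=a_0/\kappa$.
\item[(O)] All weights are at least $1-1/(2\kappa)$. Set $\lambda=0$, $\rho=1/(2\kappa)$.
\item[(G)] $\sigma>0$, and the weights are arbitrary. Set $\lambda=2\kappa$, $\rho=1$.
\end{itemize}
\end{assumption}

Case (P) covers unmodified plain PG with log-linear policies and returns in $[a_0,1]$. Any weights can be brought into case (O) by the offset $A\mapsto(A+4\kappa-1)/(4\kappa)$. This changes the noise of the update but only rescales its mean. Case (G) allows signed advantages.

\subsection{Performance Guarantee}

From now on, let
\begin{equation}\label{eq:step}
W=1+\sigma+\lambda,\qquad 0<\eta\le\frac{\rho}{8LW^2},\qquad \Lambda=L+\frac{(1+\beta^2)N}{\eta\rho}.
\end{equation}
Neither the step size condition nor $\Lambda$ involves $K$. Treating $L,\kappa,\rho,\sigma$ as constants, $\Lambda=\OO(N/\eta)$.

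\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:fisher} and~\ref{as:damp} and \eqref{eq:step} hold. For all $N$ and $K$, the objective $F_{N,K}$ is $C^2$, with $\E\hJ=\nabla F$ and $\E\hH=\nabla^2F$. There is an absolute constant $C_1$ such that for every $\theta$ and every unit vector $v$,
\begin{equation}\label{eq:mainbd}
\E(v^T\hJ)^2\le\Lambda,\qquad \E(v^T\hH v)^2\le C_1^2\Lambda^2 .
\end{equation}
Consequently,
\[
\nm{\nabla F}\le\sqrt\Lambda,\qquad \nm{\nabla^2F}\le C_1\Lambda,\qquad \E\nm{\hJ}^2\le D\Lambda,\qquad \E\nm{\hH v}^2\le C_1^2D\Lambda^2 .
\]
\end{theorem}

The bounds on $F$ hold whether or not the $\xi_{ki}$ are observed. The toy example is in case (P) with $L=8$ and $\rho=1/4$. There the unbiased estimate has variance at most $8+4N/\eta$ for every $K$, in contrast with Proposition~\ref{prop:lsf}.

\begin{theorem}\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\epsilon\le\sqrt\Lambda$. Run Algorithm~1 with $B=\lceil D\Lambda/\epsilon^2\rceil$, $\alpha=\epsilon/(C_1\Lambda\sqrt{DB})$ and $T=\lceil1/(\alpha\epsilon)\rceil$. Then $\E\nm{\nabla F_{N,K}(\hat\theta)}\le6\epsilon$. The algorithm uses $\OO(D\Lambda^{3/2}\epsilon^{-3})$ lifetimes, with an absolute implied constant.
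\end{theorem}

There is no error floor, and the tuning does not depend on $K$. Both theorems also apply to the return averaged over a lifetime, by drawing the number of updates at random.

\paragraph{Meta-parameters of the update rule.} A learned reward, discount factor or step size multiplier acts at every update. The variance is then at most linear in $K$.

\begin{proposition}\label{prop:nu}
Let the weights be $C^1$ functions of a parameter $\nu$ in an open interval, with $|\partial_\nu A_{kit}|\le1$. Suppose the hypotheses of Theorem~\ref{thm:main} hold for all $\nu$, with the same constants. Then $R(\tau_*)\,\partial_\nu\LL$ is unbiased for $\partial_\nu F$, and its second moment is at most $2\eta HK\Lambda/\rho$.
\end{proposition}

\paragraph{Weights that may vanish.} Take a log-linear policy, weights in $[0,1]$, $\sigma=\lambda=0$ and $\eta\le1/L$. Assumption~\ref{as:damp} may fail. However, $-LI\preceq M_k\preceq0$, so $\nm{\partial\theta_k/\partial\theta}\le1$. The $NK+1$ terms of $\nabla\LL$ are orthogonal, and hence $\E\nm{\hJ}^2\le L(NK+1)$. This bound is linear in $K$ and free of $D$.

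\subsection{Sharpness}\label{sec:sharp}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eta_0>0$ with the following property. For all $N\ge1$ and $\eta\le\eta_0$, there is $K_*=\Theta(\eta^{-1}\log(N/\eta))$ such that, in the toy example with $K=K_*$:
\begin{enumerate}[label=(\alph*),topsep=0pt]
\item For $\delta=0$, $\sup_\theta|F'|\ge c\sqrt{N/\eta}$ and $\sup_\theta|F''|\ge cN/\eta$.
\item There is a point $\theta$ such that, for every $n\ge N/\eta$, every estimate of $F'(\theta)$ computed from $n$ adaptively collected trajectories has mean squared error at least $c(N/\eta)^2/n$ for some $\delta\in[0,1/16]$.
\end{enumerate}
\end{theorem}

For $n\ge NK_*+1$, averaging $\hJ$ over $\lfloor n/(NK_*+1)\rfloor$ lifetimes gives error $\OO((N/\eta)^2\log(N/\eta)/n)$. So at this length of the inner loop, no choice of bias improves on the unbiased estimate by more than a logarithm. In particular, every estimate with the budget of one lifetime has error $\Omega((N/\eta)/\log(N/\eta))$. The variance reduction that bias achieves for $K=1$ is therefore unavailable in general.

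\begin{proposition}\label{prop:need}
In each of the following variants of the toy example with $\delta=0$, for all $N$, $K$ and $\eta>0$,
\[
\lim_{\theta\to0}\frac{2(F(\theta)-F(0))}{\theta^2}\ \ge\ \frac1{18}\Big(1+\frac\eta{18}\Big)^{2K}.
\]
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item The inner loop uses exact gradients.
\item The return is $R=(a^2-1)/4$ and $\sigma=0$. Here Assumption~\ref{as:fisher} holds and Assumption~\ref{as:damp} fails.
\item The policy is $\pi_\theta(a)\propto\exp(a^2(1-\cos\theta))$ and $\sigma>0$. Here (G) holds and each derivative of $\ell$ is bounded. With constant $\Gamma$, only the condition $\bar\Gamma\preceq\kappa\Fi$ fails.
\end{enumerate}
\end{proposition}

The value function in (b) differs from that of the toy example by a constant. Thus the stability of the meta-gradient depends on the noise of the inner loop and cannot be read off from its mean dynamics.

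\section{Conclusion}

For Fisher-dominated policies with a source of damping, the sampling noise of PG keeps the meta-RL objective smooth however long the agent learns. The exact meta-gradient can then be estimated with variance independent of the lifetime, while the biased estimate designed for one step can fail exponentially.

The results have limits. Computation and memory per lifetime are still linear in $K$. The guarantee concerns stationary points, and we do not claim that its dependency on $D$ or $\epsilon$ is optimal. Assumption~\ref{as:fisher} can fail at singular points of neural networks, and Proposition~\ref{prop:need}(c) shows that such points can be a real obstruction. We have not evaluated DSF empirically.

\appendix

\section{Notations and Useful Inequalities}\label{app:tools}

We write $\nm\cdot$ for Euclidean and operator norms, and $\nm Y_p=(\E|Y|^p)^{1/p}$ for a scalar random variable. The letters $c,C$ denote positive absolute constants that may change between lines. $\E_k$ is the expectation given the task and batches $0,\dots,k-1$, including their noise variables.

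\paragraph{Rosenthal's inequality} \cite[Theorem 2.12]{hh}. For martingale differences $d_j$,
\[
\E\Big(\sum_jd_j\Big)^4\le C\,\E\Big(\sum_j\E[d_j^2\mid\text{past}]\Big)^2+C\sum_j\E d_j^4 .
\]

\paragraph{Martingale central limit theorem} \cite[Section 3.2]{hh}. Consider an array of martingale differences. If $\sum_j\E[d_j^2\mid\text{past}]$ tends in probability to a constant $s^2$ and $\sum_j\E d_j^4\to0$, then $\sum_jd_j$ tends in law to $\mathcal N(0,s^2)$.

\paragraph{Fourth moments.} If $\E[Z|Y]=0$, then
\begin{equation}\label{eq:l4}
\nm{Y+Z}_4^2\le\nm Y_4^2+4\nm Z_4^2 .
\end{equation}
Indeed, with $y=\nm Y_4$ and $z=\nm Z_4$, H\"older's inequality gives $\E(Y+Z)^4\le y^4+6y^2z^2+4yz^3+z^4\le(y^2+4z^2)^2$.

\paragraph{Le Cam's two-point bound.} Suppose two laws have total variation distance at most $1/2$ and their target values differ by $\Delta$. Under one of them, any estimate errs by at least $\Delta/2$ with probability at least $1/4$. Its mean squared error is then at least $\Delta^2/16$.

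\section{Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:classes}}

(a) Let $X_t$ be the centered feature vector under $\pi_\theta(\cdot|s_t)$, and let $\Sigma_t$ be its covariance. Then $\nm{X_t}\le G$, $\nm u\le HG$ and $\nabla^2\ell_t=-\Sigma_t$. Also
\[
|\nabla^3\ell_t[v,x,y]|=\big|\E[(v^TX_t)(x^TX_t)(y^TX_t)\mid s_t]\big|\le G\nm v\nm x_{\Sigma_t}\nm y_{\Sigma_t}.
\]
Take $\Gamma=uu^T+\sum_t\Sigma_t$ and $\gamma=L=2H^2G^2$. Cauchy--Schwarz over $t$ gives \eqref{eq:dom}, and $\bar\Gamma=2\Fi$.

(b) Take $\Gamma=\gamma I$. Then \eqref{eq:dom} holds by the definition of $\gamma$. Since $\gamma\ge1$, we have $L\ge1$, $\E\gamma\le L^{3/4}\le L$ and $\E\gamma^4\le L^3\E\gamma$. Finally $\bar\Gamma\preceq LI\preceq(L/\mu)\Fi$. For the Gaussian policies in the statement, the first three derivatives of $\ell_t$ grow at most linearly in the action noise, so each moment of $\gamma$ is bounded uniformly. \qed

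\subsection{Proof of Theorem~\ref{thm:main}}

Replace $(\theta,\eta,\Gamma,\gamma)$ by $(\sqrt L\theta,L\eta,\Gamma/L,\gamma/L)$. This preserves \eqref{eq:inner} and the assumptions, and it replaces $(L,\Lambda)$ by $(1,\Lambda/L)$. First and second derivatives are divided by $\sqrt L$ and $L$. So it suffices to treat $L=1$. With $\chi=1+\beta^2$, we then have
\begin{equation}\label{eq:norm}
\rho\le1\le W,\qquad \eta W^2\le\rho/8,\qquad \Lambda=1+\frac{\chi N}{\eta\rho}.
\end{equation}

Fix a unit vector $v$. Let $x_k$ and $y_k$ be the first and second derivatives of $\theta_k$ in direction $v$, with the record held fixed. By \eqref{eq:replay}, $x_0=v$, $y_0=0$ and
\[
x_{k+1}=x_k+\eta M_kx_k,\qquad y_{k+1}=y_k+\eta M_ky_k+\eta P_k,\qquad P_k=\frac1N\sum_i\nabla^3S_{ki}(\theta_k)[x_k,x_k,\cdot].
\]
Both $x_k$ and $y_k$ are determined before batch $k$ is drawn. Put
\[
e_k=x_k^T\bar\Gamma(\theta_k)x_k,\qquad f_k=y_k^T\bar\Gamma(\theta_k)y_k .
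\]

\begin{lemma}[One batch]\label{lem:batch}
Let $x$ be determined before batch $k$, and let $e=x^T\bar\Gamma(\theta_k)x$. Then
\[
\E_k[x^TM_kx]\le-\rho e,\qquad \E_k\nm{M_kx}^2\le W^2e,\qquad \E_k\nm{M_kx}^4\le3W^4\nm x^2e .
\]
Moreover, $\E_k|P_k^Ty_k|\le3W\nm{x_k}\sqrt{e_kf_k}$ and $\E_k\nm{P_k}^2\le9W^2\nm{x_k}^2e_k$.
\end{lemma}

\begin{proof}
In \eqref{eq:M}, the terms containing $\xi_{ki}$ have mean zero. We bound the remaining terms in each case, using $x^T\Fi x\ge e/\kappa$.
\begin{itemize}[topsep=0pt,itemsep=0pt]
\item[(P)] Here $\sum_tA_{kit}\nabla^2\ell_t\preceq a_0\nabla^2\ell$, so $\E_k[x^TM_kx]\le-a_0x^T\Fi x\le-\rho e$.
\item[(O)] Write $A_{kit}=1-(1-A_{kit})$. By \eqref{eq:dom}, $\E_k[x^TM_kx]\le-x^T\Fi x+e/(2\kappa)\le-\rho e$.
\item[(G)] By \eqref{eq:dom}, $\E_k[x^TM_kx]\le e-2\kappa\,x^T\Fi x\le-e$.
\end{itemize}

For the other bounds, consider one function $S=S_{ki}$ and let $U=1+\sigma|\xi_{ki}|+\lambda$. The variable $U$ is independent of $\tau_{ki}$, with $\E U^2\le W^2$ and $\E U^4\le3W^4$. At $\theta_k$,
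\[
\nabla^3S[x,x,y]=\sum_t(A_{kit}+\sigma\xi_{ki})\nabla^3\ell_t[x,x,y]-\lambda\big((u^Ty)\nabla^2\ell[x,x]+2(u^Tx)\nabla^2\ell[x,y]\big).
\]
By \eqref{eq:dom} and $\nm x_\Gamma\le\sqrt\gamma\nm x$,
\[
\nm{\nabla^2S\,x}\le U\sqrt\gamma\,\nm x_\Gamma,\qquad |\nabla^3S[x,x,y]|\le3U\sqrt\gamma\,\nm x\nm x_\Gamma\nm y_\Gamma .
\]
In particular,
\[
\nm{\nabla^2S\,x}^4\le U^4\gamma^3\nm x^2\nm x_\Gamma^2,\qquad \nm{\nabla^3S[x,x,\cdot]}^2\le9U^2\gamma^2\nm x^2\nm x_\Gamma^2 .
\]
By \eqref{eq:mom} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_k[\gamma^j\nm x_\Gamma^2]\le e\qquad(j=0,1,2,3).
\end{equation}
Taking expectations gives the four remaining bounds for a single $S$, with Cauchy--Schwarz for the term in $y_k$. They pass to the batch average by convexity. This step does not need the weights to be independent across the batch.
\end{proof}

\begin{lemma}[Whole lifetime]\label{lem:energy}
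For every $K$, with sums over $k<K$,
\begin{align}
\E\nm{x_K}^2+\eta\rho\sum\E e_k&\le1,\label{eq:E1}\\
\E\nm{x_K}^4+\eta\rho\sum\E[\nm{x_k}^2e_k]&\le1,\label{eq:E2}\\
\E\nm{y_K}^2+\eta\rho\sum\E f_k&\le15W^2/\rho^2,\label{eq:E3}\\
\E\Big(\sum e_k\Big)^2&\le2/(\eta\rho)^2.\label{eq:E4}
\end{align}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:batch} and \eqref{eq:norm} throughout. The moments involved are finite by induction on $k$. Let
\[
\Delta_k=\nm{x_{k+1}}^2-\nm{x_k}^2=2\eta\,x_k^TM_kx_k+\eta^2\nm{M_kx_k}^2 .
\]
Then $\E_k\Delta_k\le(-2\eta\rho+\eta^2W^2)e_k\le-\frac{15}8\eta\rho e_k$. Summing proves \eqref{eq:E1}. Summing from step $k$ onward gives
\begin{equation}\label{eq:tail}
\E_k\sum_{j=k}^{K-1}e_j\le\frac{\nm{x_k}^2}{\eta\rho}.
\end{equation}
Next, $\E_k\Delta_k^2\le(8\eta^2W^2+6\eta^4W^4)\nm{x_k}^2e_k\le\frac98\eta\rho\nm{x_k}^2e_k$. Hence
\[
\E_k\nm{x_{k+1}}^4=\nm{x_k}^4+2\nm{x_k}^2\E_k\Delta_k+\E_k\Delta_k^2\le\nm{x_k}^4-\eta\rho\nm{x_k}^2e_k ,
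\]
which proves \eqref{eq:E2}. Since $(\sum e_k)^2\le2\sum_ke_k\sum_{j\ge k}e_j$, the bounds \eqref{eq:tail} and \eqref{eq:E2} imply \eqref{eq:E4}.

For the second derivative,
\[
\E_k\nm{y_{k+1}}^2\le\nm{y_k}^2-2\eta\rho f_k+6\eta W\nm{x_k}\sqrt{e_kf_k}+2\eta^2W^2f_k+18\eta^2W^2\nm{x_k}^2e_k .
\]
We have $6W\nm{x_k}\sqrt{e_kf_k}\le\frac34\rho f_k+12(W^2/\rho)\nm{x_k}^2e_k$. Also $2\eta W^2\le\rho/4$ and $18\eta W^2\le3W^2/\rho$. Therefore
\[
\E_k\nm{y_{k+1}}^2\le\nm{y_k}^2-\eta\rho f_k+15\eta(W^2/\rho)\nm{x_k}^2e_k .
\]
Summing and applying \eqref{eq:E2} proves \eqref{eq:E3}.
\end{proof}

Let $m_1$ and $m_2$ be the first and second derivatives of $\LL$ in direction $v$. Then $|v^T\hJ|\le|m_1|$ and $|v^T\hH v|\le m_1^2+|m_2|$. By \eqref{eq:dom}, \eqref{eq:mom} and \eqref{eq:holder}, any $x,e$ as in Lemma~\ref{lem:batch} satisfy
\begin{equation}\label{eq:small}
\E_k(u^Tx)^2\le e\le\nm x^2,\qquad \E_k\nm x_\Gamma^4\le\nm x^2e .
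\end{equation}
The same holds at $k=K$ for the trajectory $\tau_*$.

\paragraph{First derivative.} Write $u_*=u(\theta_K;\tau_*)$. By \eqref{eq:logq},
\[
m_1=\sum_{k,i}(1+\beta\xi_{ki})u_{ki}^Tx_k+u_*^Tx_K .
\]
Reveal the pairs $(\tau_{ki},\xi_{ki})$ one at a time, and then $\tau_*$. The terms of $m_1$ are martingale differences in this order. Since $\E(1+\beta\xi)^2=\chi$,
\begin{equation}\label{eq:m1}
\E m_1^2\le\chi N\sum\E e_k+\E\nm{x_K}^2\le\Lambda\Big(\E\nm{x_K}^2+\eta\rho\sum\E e_k\Big).
\end{equation}
By \eqref{eq:E1} this is at most $\Lambda$, which is the first bound in \eqref{eq:mainbd}.

We also need the fourth moment. The conditional variances sum to at most $\chi N\sum e_k+\nm{x_K}^2$. By \eqref{eq:E2} and \eqref{eq:E4}, this has $L^2$ norm at most $\sqrt2\Lambda$. Since $\E(1+\beta\xi)^4\le3\chi^2$ and $\chi\le\Lambda$, the bounds \eqref{eq:small} and \eqref{eq:E2} show that the fourth moments of the terms sum to at most $3\chi^2N/(\eta\rho)+1\le3\Lambda^2$. Rosenthal's inequality gives $\E m_1^4\le C\Lambda^2$.

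\paragraph{Second derivative.} By \eqref{eq:logq}, $m_2$ is the sum of three parts:
\begin{align*}
\text{(i)}&=\sum_{k,i}(1+\beta\xi_{ki})u_{ki}^Ty_k+u_*^Ty_K,\\
\text{(ii)}&=\sum_{k,i}\Big((1+\beta\xi_{ki})\nabla^2\ell(\theta_k;\tau_{ki})[x_k,x_k]-\beta^2(u_{ki}^Tx_k)^2\Big),\\
\text{(iii)}&=\nabla^2\ell(\theta_K;\tau_*)[x_K,x_K].
\end{align*}
Part (i) is a sum of martingale differences. Arguing as in \eqref{eq:m1} and using \eqref{eq:E3}, its second moment is at most $15\Lambda W^2/\rho^2$. This is at most $2\Lambda^2$, because $W^2/\rho^2\le1/(8\eta\rho)\le\Lambda/8$.

Part (ii) is bounded in absolute value by $\sum Y_{ki}$, where $Y_{ki}=(|1+\beta\xi_{ki}|+\beta^2)\nm{x_k}^2_{\Gamma(\theta_k;\tau_{ki})}$. The first factor has second moment at most $4\chi^2$. So $\E_kY_{ki}\le2\chi e_k$ and $\E_kY_{ki}^2\le4\chi^2\nm{x_k}^2e_k$. The variables $Y_{ki}-\E_kY_{ki}$ are orthogonal. By \eqref{eq:E4} and \eqref{eq:E2},
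\[
\Big\lVert\sum Y_{ki}\Big\rVert_2\le2\chi N\Big\lVert\sum e_k\Big\rVert_2+\Big(\sum\E Y_{ki}^2\Big)^{1/2}\le\frac{2\sqrt2\,\chi N}{\eta\rho}+2\chi\sqrt{\frac N{\eta\rho}}\le5\Lambda .
\]
Part (iii) has second moment at most $\E\nm{x_K}^4\le1$, by \eqref{eq:small}. Thus $\nm{m_2}_2\le8\Lambda$. Together with the bound on $\E m_1^4$, this proves \eqref{eq:mainbd}.

\paragraph{Unbiasedness.} For each record, $Q_\theta$ is $C^2$ in $\theta$, with $\nabla Q_\theta=Q_\theta\nabla\LL$ and $\nabla^2Q_\theta=Q_\theta(\nabla\LL\nabla\LL^T+\nabla^2\LL)$. Write any entry of these as $\sqrt{Q_\theta}\,h_\theta$. By the moment bounds above and polarization, $h_\theta$ is bounded in $L^2$ of the reference measure, uniformly in $\theta$. It is pointwise continuous in $\theta$, and hence weakly continuous in $L^2$. By Scheff\'e's lemma, $\sqrt{Q_\theta}$ is strongly continuous in $L^2$.

It follows that $\E\hJ=\int R\,\nabla Q_\theta$ and $\E\hH=\int R\,\nabla^2Q_\theta$ are continuous in $\theta$, and that their integrands are bounded in $L^1$. Apply the fundamental theorem of calculus to $Q_\theta$ and $\nabla Q_\theta$ along a segment, and then Fubini's theorem. This shows that $F$ is $C^2$, with gradient $\E\hJ$ and Hessian $\E\hH$.

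\paragraph{Consequences.} The bounds on $\nabla F$ and $\nabla^2F$ follow from Jensen's inequality. For unit vectors $v,v'$,
\[
4\,v'^T\hH v=(v+v')^T\hH(v+v')-(v-v')^T\hH(v-v'),\qquad \nm{v+v'}^2+\nm{v-v'}^2=4 .
\]
Hence $\nm{v'^T\hH v}_2\le C_1\Lambda$. Summing over an orthonormal basis gives the last two bounds. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

By Theorem~\ref{thm:main}, the increment in step 2 of the algorithm has conditional mean $\nabla F(\theta^j)-\nabla F(\theta^{j-1})$ and second moment at most $C_1^2D\Lambda^2\alpha^2$. Between restarts, $G_j-\nabla F(\theta^j)$ is therefore a martingale, and
\[
\E\nm{G_j-\nabla F(\theta^j)}^2\le D\Lambda/B+BC_1^2D\Lambda^2\alpha^2\le2\epsilon^2 .
\]
The Hessian bound gives
\[
F(\theta^{j+1})\ge F(\theta^j)+\alpha\nm{\nabla F(\theta^j)}-2\alpha\nm{G_j-\nabla F(\theta^j)}-\tfrac12C_1\Lambda\alpha^2 .
\]
Sum over $j$ and use $|F|\le1$ to get $\E\nm{\nabla F(\hat\theta)}\le2/(\alpha T)+2\sqrt2\epsilon+\epsilon/2\le6\epsilon$.

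At most $2T+B$ lifetimes are used. Since $\epsilon\le\sqrt\Lambda$, we have $B\le2D\Lambda/\epsilon^2\le2D\Lambda^{3/2}/\epsilon^3$ and $T\le1+\sqrt2C_1D\Lambda^{3/2}/\epsilon^3$. \qed

\subsection{Proof of Proposition~\ref{prop:nu}}

The rescaling to $L=1$ leaves $\eta\Lambda$ unchanged, so assume $L=1$. Now let $x_k=\partial_\nu\theta_k$, with the record fixed, and define $e_k$ as before. Then $x_0=0$ and
\[
x_{k+1}=x_k+\eta M_kx_k+\eta\tilde P_k,\qquad \tilde P_k=\frac1N\sum_{i,t}\partial_\nu A_{kit}\,\nabla\ell_t(\theta_k;\tau_{ki}).
\]
Cauchy--Schwarz over $t$ gives $\E_k(\tilde P_k^Tx_k)^2\le Hx_k^T\Fi x_k\le He_k$. It also gives $\E_k\nm{\tilde P_k}^2\le H\operatorname{tr}\Fi\le H$, because $\nm u^2\le\gamma$. By Lemma~\ref{lem:batch},
\begin{align*}
\E_k\nm{x_{k+1}}^2&\le\nm{x_k}^2-2\eta\rho e_k+2\eta\sqrt{He_k}+2\eta^2W^2e_k+2\eta^2H\\
&\le\nm{x_k}^2-\eta\rho e_k+2\eta H/\rho ,
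\end{align*}
where we used \eqref{eq:norm} and $2\sqrt{He_k}\le\frac34\rho e_k+\frac43H/\rho$. Summing gives $\E\nm{x_K}^2+\eta\rho\sum\E e_k\le2\eta HK/\rho$.

The log-density $\LL$ depends on $\nu$ only through the $\theta_k$. So $\partial_\nu\LL$ has the same form as $m_1$, and \eqref{eq:m1} gives the moment bound. Unbiasedness follows as in Theorem~\ref{thm:main}. \qed

\subsection{Dynamics of the toy example}

The value function is
\[
V_\delta(\theta)=\frac78-\frac1{4(1+2\cosh\theta)}+\delta\,m(\theta),\qquad m(\theta)=\frac{2\sinh\theta}{1+2\cosh\theta}.
\]
Each of its derivatives is bounded. The function $m$ is odd, with $0\le m'\le1$ and $m'(0)=2/3$. Put
\[
b=V_0''(0)=\tfrac1{18},\qquad r=1+\eta b,\qquad w=\sqrt{\eta/N},\qquad h_k=wr^k .
\]
Since $\sinh\theta/\theta\le\cosh\theta\le(1+2\cosh\theta)^2/9$, we have $|V_0'(\theta)|\le b|\theta|$. The inner loop can be written as
\[
\theta_{k+1}=\theta_k+\eta V_\delta'(\theta_k)+w\sqrt\eta\,\zeta_k .
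\]
Here $\zeta_k$ is $N^{-1/2}$ times a sum of $N$ conditionally independent centered copies of $Ru$. As $|Ru|\le2$, we have $\E_k\zeta_k=0$, $\E_k\zeta_k^2\le4$ and $\E_k\zeta_k^4\le C$.

\begin{lemma}\label{lem:lin}
Let $\eta\le1/100$ and $x,d\in[0,7]$. Take $\theta_0=wx$ and $\delta=wd/12$, and let $Z_k=\sqrt\eta\sum_{j<k}r^{-j-1}\zeta_j$. Then $\E Z_k=0$, $\E Z_k^2\le36$, and
\[
\nm{\theta_k}_4\le Ch_k,\qquad \nm{\theta_k+wd-h_k(x+d+Z_k)}_2\le Ch_k^2 .
\]
\end{lemma}

\begin{proof}
The $\zeta_j$ are martingale differences, so $\E Z_k=0$ and $\E Z_k^2\le4\eta/(r^2-1)\le36$.

Let $n_k=\max\{\nm{\theta_k}_4,w\}$. Since $|\theta+\eta V_\delta'(\theta)|\le r|\theta|+\eta w$, inequality \eqref{eq:l4} gives $\nm{\theta_{k+1}}_4^2\le(rn_k+\eta w)^2+C\eta w^2$. Because $n_k\ge w$, this implies $n_{k+1}\le rn_k+C\eta w$. Hence $n_k\le Cwr^k$.

Write $V_\delta'(\theta_k)=b(\theta_k+wd)+E_k$. Since $\delta m'(0)=bwd$ and $m''(0)=0$, we have $|E_k|\le C\theta_k^2$, so $\nm{E_k}_2\le Ch_k^2$. Solving the linear recursion for $\theta_k+wd$ gives
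\[
\theta_k+wd=h_k(x+d+Z_k)+\eta\sum_{j<k}r^{k-j-1}E_j .
\]
The last term has $L^2$ norm at most $Cw^2r^k\,\eta\sum_{j<k}r^j\le Ch_k^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lsf}}

Let $\delta=0$ and $\Pi_k=\prod_{j<k}(1+\eta\hat H_j)$. We claim that there are absolute constants $T_0\ge1$ and $\eta_0>0$ such that
\begin{equation}\label{eq:block}
\E\big[\Pi_k^2\,\mathbf 1\{\theta_k\in[w,2w]\}\big]\ge2
\end{equation}
whenever $\eta\le\eta_0$, $N\ge1$, $\theta_0\in[0,2w]$ and $\eta k\in[T_0,3T_0]$.

Fix $T_0\ge1$. Consider any sequence of such parameters with $\eta\to0$, $\theta_0/w\to x\in[0,2]$ and $\eta k\to s\in[T_0,3T_0]$. Along it, $w\to0$ and $r^k\to e^{bs}$. By Lemma~\ref{lem:lin}, $\max_{j\le k}\nm{\theta_j}_4\to0$.

The conditional variance of $\zeta_j$ is a Lipschitz function of $\theta_j$ that does not depend on $N$. Its value at $0$ is $v_0=\E[R^2a^2]>0$. So the conditional variances of the terms of $Z_k$ have a sum that tends in $L^1$ to $v_0(1-e^{-2bs})/(2b)$. Their fourth moments sum to $\OO(k\eta^2)\to0$. By the martingale central limit theorem and Lemma~\ref{lem:lin}, $\theta_k/w$ tends in law to $e^{bs}(x+Z)$, where $Z$ is a centered Gaussian with that limiting variance.

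Next, $|\hat H_j|\le4$ and $\E_j\hat H_j=V_0''(\theta_j)$. Therefore $\log\Pi_k=\eta\sum_{j<k}\hat H_j+\OO(k\eta^2)\to bs$ in probability.

For $s\ge1$, the density of $Z$ on $[-2,2]$ is at least an absolute constant $c_0>0$. Hence the limit inferior of the left side of \eqref{eq:block} is at least
\[
e^{2bs}\Pr\big(e^{-bs}<x+Z<2e^{-bs}\big)\ge c_0e^{bs}\ge c_0e^{bT_0}.
\]
Choose $T_0$ with $c_0e^{bT_0}\ge3$. If \eqref{eq:block} failed for arbitrarily small $\eta$, a convergent subsequence of the failing parameters would contradict this bound. This proves the claim.

Any $K\ge T_0/\eta$ splits into at least $\eta K/(3T_0)$ blocks with lengths in $[T_0/\eta,3T_0/\eta]$. Restrict to the event that every block ends in $[w,2w]$. The Markov property and \eqref{eq:block} give
\[
\E\big[\Pi_K^2\,\mathbf 1\{\theta_K\in[w,2w]\}\big]\ge2^{\eta K/(3T_0)} .
\]
For small $\eta_0$, we have $V_0'\ge bw/2$ on $[w,2w]$. By conditional Jensen,
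\[
\E\hat J_{\mathrm{LSF}}^2\ge\E[\Pi_K^2V_0'(\theta_K)^2]\ge\frac{b^2\eta}{4N}\,2^{\eta K/(3T_0)} .
\]
Since $F'(0)=0$, the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar h\le1/2$ be a small constant, chosen below. Let $K_*$ be the first $k$ with $h_k\ge\bar h$, and put $h=h_{K_*}$. If $\eta_0\le\bar h^4$, then $w\le\bar h^2$. So $h\in[\bar h,2\bar h]$ and $K_*=\Theta(\eta^{-1}\log(N/\eta))$.

Write $F_d$ for the objective with $K=K_*$ and $\delta=wd/12$. We have $V_\delta(\theta)=V_0(0)+b\theta^2/2+\OO(|\theta|^3+w)$. By Lemma~\ref{lem:lin}, for $x,d\in[0,7]$,
\[
F_d(wx)=V_0(0)+\frac{bh^2}2\big((x+d)^2+z_{x,d}\big)+\OO(h^3+w),\qquad z_{x,d}=\E Z_{K_*}^2\in[0,36].
\]
Consequently,
\begin{align*}
F_0(7w)-F_0(0)&\ge\tfrac12bh^2(49-36)-C(h^3+w),\\
(F_7-F_0)(7w)-(F_7-F_0)(0)&\ge\tfrac12bh^2(196-49-49-72)-C(h^3+w).
\end{align*}
Choose first $\bar h$ and then $\eta_0$ small enough that both right sides are at least an absolute constant $c>0$.

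(a) By the first inequality and the mean value theorem, $F_0'\ge c/(7w)$ at some point of $[0,7w]$. Since $F_0'(0)=0$, we also have $F_0''\ge c/(49w^2)$ at some point. Finally $w^{-2}=N/\eta$.

(b) By the second inequality, there is $\theta\in[0,7w]$ with $F_7'(\theta)-F_0'(\theta)\ge c/(7w)$. Divide the range $d\in[0,7]$ into $\lceil7w\sqrt n\rceil$ equal intervals. There are at most $8w\sqrt n$ of them, because $w\sqrt n\ge1$. At the endpoints of one interval, the values $F_d'(\theta)$ differ by at least $c/(56w^2\sqrt n)$.

The two corresponding values of $\delta$ differ by at most $1/(12\sqrt n)$. So for each action, the two success probabilities differ by at most $1/(6\sqrt n)$, and both lie in $[1/4,7/8]$. The Kullback--Leibler divergence per trajectory is at most $\frac{64}7\cdot\frac1{36n}<\frac1{2n}$. By the chain rule and Pinsker's inequality, the two laws of any adaptive experiment with $n$ trajectories have total variation distance at most $1/2$. Le Cam's bound gives mean squared error $\Omega(w^{-4}/n)$. \qed

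\subsection{Proof of Proposition~\ref{prop:need}}

In all three variants, $V'(0)=0$ and $V''(0)=b=1/18$. In (a), $0$ is a fixed point of the update, with derivative $r$. So $F''(0)=br^{2K}$.

In (b) and (c), every sampled update vanishes at $\theta=0$. In (b) this is because $u=a$ there and $Ra=0$. In (c) it is because $u=0$ there. Hold the trajectories and the $\xi_{ki}$ fixed. Then
\[
\theta_K=X\theta+o(\theta),\qquad X=\prod_{k<K}(1+\eta M_k),
\]
with $M_k$ given by \eqref{eq:M} at $\theta_k=0$ and $\lambda=0$. Under $\theta=0$, the $M_k$ are independent. Their mean is $\E[R\ell'']=V''(0)-\E[Ru^2]=b$. Hence $\E X^2\ge(\E X)^2=r^{2K}$.

There are finitely many sequences of trajectories, and $|\theta_K/\theta|$ is bounded by a polynomial in the $|\xi_{ki}|$. Since $|V(\theta_K)-V(0)|\le C\theta_K^2$, dominated convergence gives
\[
\frac{2(F(\theta)-F(0))}{\theta^2}\to b\,\E X^2\ge br^{2K}.
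\]
This is the stated bound. \qed

\end{document}
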